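# A short proof of the linear matrix inequality for coherent configurations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The use of positive semidefiniteness to extract bounds from association schemes goes back to Delsarte [5], and Hobart [6] extended his inequalities to coherent configurations. De Klerk, Pasechnik, and Sotirov [8] brought association schemes to bear on the travelling salesman problem. De Klerk, de Oliveira Filho, and Pasechnik [7] then made this into a general method for relaxing combinatorial problems, among them maximum bisection, maximum $(k,l)$-cut, and maximum stable set.

The method starts from a *coherent configuration*, that is, a set $\{A_1,\dots,A_d\}\subseteq\mathbb R^{n\times n}$ of nonzero 0–1 matrices such that:

1. the $A_i$ sum to the all-ones matrix $J$, and $\sum_{i\in N}A_i=I$ for some $N\subseteq\{1,\dots,d\}$;
2. for every $i$ there is an index $i^*$ with $A_{i^*}=A_i^{\mathsf T}$;
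3. the real span $\mathcal A$ of the $A_i$ is closed under multiplication.

Let $m_i$ be the number of ones in $A_i$. The main theorem of [7] (Theorem 7 there), on which the general relaxation rests, says that

$$M=\sum_{i=1}^d m_i^{-1}A_i\otimes A_i \tag{1}$$

is positive semidefinite. In this note we prove it in two lines of algebra: the matrix $M$ is symmetric, and its cube is a sum of matrices of the form $G^{\mathsf T}G$.

The proof in [7] forms the algebra $\mathcal A\otimes\mathcal A$, introduces an auxiliary positive semidefinite matrix, and computes that its orthogonal projection onto this algebra is $M$. It then applies a *projection theorem*, which says that projecting onto a matrix $*$-algebra preserves positive semidefiniteness, and which is derived from Wedderburn's structure theorem. The simplest earlier route that we know of keeps this reduction but proves the projection theorem as Szegedy [14, Lemma 4.6] or Bachoc, Gijswijt, Schrijver, and Vallentin [1, Corollary 2.5] do. There one uses the spectrum of the projected matrix to build positive semidefinite test matrices inside the algebra, and pairs with them to find the signs of the eigenvalues.

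Our proof omits both the reduction and the projection theorem. It needs no auxiliary algebra, no projection, and no test matrices, only the expansion of a matrix in an orthonormal basis of $\mathcal A$.

The first of the two lines is classical. Up to transposing one tensor factor, $M$ is the Casimir element of $\mathcal A$, and identity (5) below is the basic property of that element; see Broué [2]. The same property underlies the theory of separability idempotents (cf. Lauda and Pfeiffer [10, Section 2]). Also closely related is the work of Petz and Ohno [12, Proposition 1], who use a block decomposition to describe the averaging map of which $M$ is the matrix. What we add is the observation that the Casimir identity alone yields $M\succeq0$, with no structure theory.

After the proof we show that the other applications of the projection theorem in [7] can do without it too. These are the valid inequalities implied by the relaxation and, for data in the span of a coherent configuration, the equivalence with a relaxation of the quadratic assignment problem.

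## 2 Preliminaries and notation

All matrices are real. As in [7], $X\succeq0$ means that $X$ is symmetric with nonnegative eigenvalues, while $X\ge0$ means that its entries are nonnegative. We write $e$ for the all-ones vector, $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, and $E_{kl}=e_ke_l^{\mathsf T}$.

The trace inner product $\langle X,Y\rangle=\operatorname{trace}(Y^{\mathsf T}X)$ satisfies

$$\langle CX,Y\rangle=\langle X,C^{\mathsf T}Y\rangle. \tag{2}$$

The Kronecker product is bilinear, and it satisfies $(A\otimes B)(C\otimes D)=AC\otimes BD$ and $(A\otimes B)^{\mathsf T}=A^{\mathsf T}\otimes B^{\mathsf T}$.

## 3 Relaxations of coherent configurations

**Theorem 1 (de Klerk, de Oliveira Filho, and Pasechnik [7, Theorem 7]).** *For every coherent configuration $\{A_1,\dots,A_d\}$, the matrix $M$ in (1) is positive semidefinite.*

Before the proof, let us recall how the theorem produces a relaxation. If $P$ is a permutation matrix, then $(I\otimes P)^{\mathsf T}M(I\otimes P)\succeq0$. In other words, the matrices $X_i=P^{\mathsf T}A_iP$ satisfy

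$$\sum_{i=1}^d m_i^{-1}A_i\otimes X_i\succeq0. \tag{3}$$

By properties 1 and 2 they also satisfy

$$\begin{gathered}
\sum_{i\in N}X_i=I,\qquad \sum_{i=1}^dX_i=J,\\
\langle J,X_i\rangle=m_i,\quad X_{i^*}=X_i^{\mathsf T},\quad X_i\ge0\qquad\text{for } i=1,\dots,d.
\end{gathered} \tag{4}$$

These conditions are convex, so they hold on the convex hull of all tuples $(P^{\mathsf T}A_1P,\dots,P^{\mathsf T}A_dP)$. Together they form relaxation (1.12) of [7].

*Proof of Theorem 1.* The $A_i$ have disjoint supports, so the matrices $B_i=m_i^{-1/2}A_i$ form an orthonormal basis of $\mathcal A$. Transposition permutes them, so $M=\sum_iB_i\otimes B_i$ is symmetric.

Let $C\in\mathcal A$. Both $CB_i$ and $C^{\mathsf T}B_j$ lie in $\mathcal A$. Expanding them in the orthonormal basis and using (2), we get

$$(I\otimes C)M=\sum_{i,j}\langle CB_i,B_j\rangle\,B_i\otimes B_j=\sum_{i,j}\langle B_i,C^{\mathsf T}B_j\rangle\,B_i\otimes B_j=(C^{\mathsf T}\otimes I)M. \tag{5}$$

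Call this matrix $G_i$ when $C=B_i$. The left side gives $G_i=(I\otimes B_i)M$, and the right side gives $G_i^{\mathsf T}=M(B_i\otimes I)$. Hence

$$M^3=\sum_iM(B_i\otimes I)(I\otimes B_i)M=\sum_iG_i^{\mathsf T}G_i\succeq0.$$

So every eigenvalue $\lambda$ of the symmetric matrix $M$ has $\lambda^3\ge0$, that is, $\lambda\ge0$. $\square$

This completes the proof of the main theorem. The rest of the note draws consequences from it.

### 3.1 A rational certificate

Identity (5) also writes $M$ itself as a weighted sum of squares with rational data, without reference to eigenvalues. Put

$$D=\sum_im_i^{-1}A_iA_i^{\mathsf T}\qquad\text{and}\qquad S=D\otimes I.$$

The matrix $D$, called the window element in [10], is invertible. Indeed, $x^{\mathsf T}Dx=0$ forces $A_i^{\mathsf T}x=0$ for all $i$, and then $x=\sum_{i\in N}A_i^{\mathsf T}x=0$.

By (5) we have $M^2=\sum_i(B_i\otimes I)(I\otimes B_i)M=SM$, and transposing gives $M^2=MS$. So $S$ commutes with $M$, and

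$$M=S^{-1}M^2=MS^{-1}M=\sum_im_i^{-1}R_i^{\mathsf T}R_i,\qquad\text{where } R_i=(A_i^{\mathsf T}D^{-1}\otimes I)M.$$

Every $R_i$ has rational entries.

### 3.2 Implied linear matrix inequalities

Here and in Section 3.3 we use a standard way of combining two positive semidefinite matrices. Let $C_s\in\mathbb R^{p\times p}$, $F_s,H_t\in\mathbb R^{n\times n}$, and $K_t\in\mathbb R^{q\times q}$. If $U=\sum_sC_s\otimes F_s$ and $V=\sum_tH_t\otimes K_t$ are positive semidefinite, then

$$\sum_{s,t}\langle F_s,H_t\rangle\,C_s\otimes K_t\succeq0. \tag{6}$$

To see this, put $w=\sum_ke_k\otimes e_k$ and $L=I_p\otimes w\otimes I_q$. Since $w^{\mathsf T}(F\otimes H)w=\langle F,H\rangle$, the matrix in (6) equals $L^{\mathsf T}(U\otimes V)L$, and $U\otimes V\succeq0$.

This operation is the composition rule for Choi matrices [4], known up to a transposition convention as the link product [3]. Mančinska, Roberson, and Varvitsiotis [11] use Choi matrices in a similar way to study relaxations of graph isomorphism.

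**Theorem 2 (cf. [7, Theorems 9 and 10]).** *Let $\{A_1,\dots,A_d\}\subseteq\mathbb R^{n\times n}$ be a coherent configuration, and let $X_1,\dots,X_d\in\mathbb R^{n\times n}$ satisfy (3). Then:*

1. *$\sum_im_i^{-1}\langle Y,A_i\rangle X_i\succeq0$ for every positive semidefinite $Y\in\mathbb R^{n\times n}$;*
2. *$\sum_i\alpha_iX_i\succeq0$ for all real $\alpha_1,\dots,\alpha_d$ with $\sum_i\alpha_iA_i\succeq0$.*

*Proof.* For the first item, apply (6) with $p=1$, $U=Y$, and $V$ the matrix in (3). For the second, take $Y=\sum_i\alpha_iA_i$, so that $\langle Y,A_i\rangle=\alpha_im_i$. $\square$

The first item is argued essentially as in [7]. In the second, the explicit choice of $Y$ replaces an appeal to Farkas' lemma.

By Theorem 1 we may take $X_i=A_i$ in the first item. It then says that the orthogonal projection of $Y$ onto $\mathcal A$ is positive semidefinite, so the projection theorem for $\mathcal A$ is now a corollary. The case $Y=xx^{\mathsf T}$ with $x\in\{0,1\}^n$ is Hobart's inequality [6].

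### 3.3 Relation to the quadratic assignment problem

Let $A,W\in\mathbb R^{n\times n}$ be symmetric. Povh and Rendl [13] bound the maximum of $\langle W,P^{\mathsf T}AP\rangle$ over permutation matrices $P$ by the optimal value of

$$\begin{aligned}
\text{maximize }\ &\langle A\otimes W,Y\rangle\\
&\langle I\otimes E_{jj},Y\rangle=\langle E_{jj}\otimes I,Y\rangle=1\quad\text{for } j=1,\dots,n,\\
&\langle I\otimes(J-I)+(J-I)\otimes I,Y\rangle=0,\\
&\langle J\otimes J,Y\rangle=n^2,\\
&Y\ge0,\quad Y\succeq0.
\end{aligned} \tag{7}$$

The following result is Theorem 11 of [7], where it is attributed in essence to de Klerk and Sotirov [9]. We use the same correspondence between solutions as [7], with Theorem 1 in place of the projection theorem.

**Theorem 3.** *Suppose that $A=\sum_i\alpha_iA_i$ for a coherent configuration $\{A_1,\dots,A_d\}$. Then the optimal value of (7) equals the maximum of $\sum_i\alpha_i\langle W,X_i\rangle$ subject to (3) and (4).*

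*Proof.* Write $Y=\sum_{k,l}E_{kl}\otimes Y_{kl}$. When $Y\ge0$, the equations in (7) are equivalent to

$$\sum_kY_{kk}=I,\qquad \operatorname{trace}Y_{kl}=\delta_{kl}\ \text{ for all } k,l,\qquad \sum_{k,l}\langle J,Y_{kl}\rangle=n^2. \tag{8}$$

First let $Y$ be feasible for (7). The two matrices

$$(e\otimes I)^{\mathsf T}Y(e\otimes I)=\sum_{k,l}Y_{kl}\qquad\text{and}\qquad(I\otimes e)^{\mathsf T}Y(I\otimes e)=\big(\langle J,Y_{kl}\rangle\big)_{k,l=1}^n$$

are positive semidefinite, and by (8) each has trace $n$ and entry sum $n^2$. Any such matrix equals $J$: in an orthonormal basis starting with $e/\sqrt n$, its first diagonal entry is $n$, which exhausts the trace, so all its other entries vanish. Thus $\sum_{k,l}Y_{kl}=J$, and $\langle J,Y_{kl}\rangle=1$ for all $k,l$.

Put $X_i=\sum_{k,l}(A_i)_{kl}Y_{kl}$. The two identities just obtained give $\sum_iX_i=J$ and $\langle J,X_i\rangle=m_i$. The remaining conditions in (4) follow from $\sum_kY_{kk}=I$, $Y_{lk}=Y_{kl}^{\mathsf T}$, and $Y\ge0$. By Theorem 1 we may apply (6) with $U=M$ and $V=Y$, and the result is exactly (3). Finally,

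$$\sum_i\alpha_i\langle W,X_i\rangle=\sum_{k,l}A_{kl}\langle W,Y_{kl}\rangle=\langle A\otimes W,Y\rangle.$$

Conversely, let $X_1,\dots,X_d$ satisfy (3) and (4), and let $Y$ be the matrix in (3). Then $Y\ge0$, $Y\succeq0$, and $\langle A\otimes W,Y\rangle=\sum_i\alpha_i\langle W,X_i\rangle$. Its blocks are $Y_{kl}=m_i^{-1}X_i$, where $i$ is the index with $(A_i)_{kl}=1$, and this index lies in $N$ exactly when $k=l$. Hence $\sum_kY_{kk}=\sum_{i\in N}X_i=I$ and $\langle J,Y_{kl}\rangle=1$.

The nonnegative matrices $X_i$ with $i\in N$ sum to $I$, so each is diagonal and has trace $m_i$. The others sum to $J-I$, so each has trace $0$. Thus $\operatorname{trace}Y_{kl}=\delta_{kl}$, and (8) holds. $\square$

## 4 Conclusion

The linear matrix inequality of a coherent configuration follows from the fact that multiplication by $C^{\mathsf T}$ is adjoint to multiplication by $C$ on the span of the configuration. Neither the validity of relaxation (3)–(4) nor the properties in Theorems 2 and 3 depend on the structure theory of matrix $*$-algebras. Block-diagonalization keeps its computational role, which is to reduce the size of constraint (3).
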